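# A Short Proof of First- and Second-Order Regret Bounds for Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito, Hirahara, Soma and Yoshida showed that adversarial linear bandits admit regret $\tilde O(d\sqrt{V_T})$, where $V_T$ is the cumulative squared error of a sequence of loss predictions. Nearly tight first- and second-order bounds follow from this theorem. We give a short, elementary proof of it that also saves a logarithmic factor. Our algorithm plays the contact points of an extremal ellipsoid, and its stability follows from a rank-one update and a completed square. The proof needs no log-concave distributions, tail bounds or truncation. The same argument, applied to a second potential, gives a truncation-free algorithm that needs only a linear optimization oracle, and it recovers the theorem for the original algorithm with the original constants.

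## 1 Introduction

In the *adversarial linear bandit problem*, a player repeatedly selects an action $a_t$ from a set $\mathcal A\subseteq\mathbb R^d$, while an adaptive adversary selects a loss vector $\ell_t$. The player sees only the number $\langle\ell_t,a_t\rangle\in[-1,1]$ and aims to keep the *regret*

$$R_T(a^*)=\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle \tag{1}$$

small in expectation for every fixed $a^*\in\mathcal A$. The worst-case rate is $d\sqrt T$ up to logarithmic factors [2; 3]. It can be improved when a good prediction $m_t$ of $\ell_t$ is available before each round [19]. Write

$$y_t=\langle\ell_t-m_t,a_t\rangle,\qquad V_t=\sum_{j=1}^t y_j^2 .$$

The main theorem of Ito et al. [10, Theorem 1] provides an algorithm with the following guarantee. For parameters $\gamma_t\ge4\log(10dt)$ and learning rates $\eta_t\le1/(\sqrt{800d}\,\gamma_t)$,

$$\mathbf E[R_T(a^*)]\le d\cdot\mathbf E\left[4\sum_{t=1}^T\eta_t\gamma_t^2y_t^2+\frac{\log T}{\eta_T}\right]+3. \tag{2}$$

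A choice of parameters that uses no prior knowledge of $T$ or $V_T$ then gives

$$\mathbf E[R_T(a^*)]\le32d\log T\cdot\log(10dT)\cdot\mathbf E\sqrt{V_T+50d}. \tag{3}$$

As is implicit in [10], the rates are non-increasing, and $T\ge2$ in (3).

Their algorithm runs multiplicative weights over the convex hull of $\mathcal A$ and discards the samples that would make the loss estimate large. Its analysis needs a tail bound for log-concave distributions, a bound on the bias caused by truncation, a two-sided comparison of second-moment matrices, and an exponential-moment estimate.

### Our contributions

We prove the theorem with a different algorithm, for which none of these four steps is needed. The proof has three ingredients:

1. The optimality condition of a determinant maximization problem supplies both a distribution on $\mathcal A$ and an unbiased estimator (Lemma 1).
2. A completed square shows that every possible estimate is stable (Lemma 2). This is the main new step.
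3. The inequality $\log x\le x-1$ gives one comparison that handles the predictions, the varying learning rate and the comparator (Lemma 3).

The resulting Theorem 1 implies (2) and (3) under the same assumptions. The second- and first-order bounds follow as Theorems 2 and 3.

The determinant problem has one constraint per action. For action sets given by a linear optimization oracle, Theorem 4 establishes the same three ingredients for multiplicative weights, normalizing samples instead of discarding them. Theorem 5 proves (2) and (3) for the algorithm of [10] itself. We do not revisit the matching lower bound of [10].

**Table 1:** Regret bounds with predicted losses, up to constant factors.

| | Upper bound | External facts used | Access to $\mathcal A$ |
|---|---|---|---|
| Ito et al. [10] | $d\log T\log(dT)\,\mathbf E\sqrt{V_T+d}$ | Prékopa's theorem, log-concave tail bound | linear optimization |
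| **Theorem 1** | $d\log T\,\mathbf E\sqrt{V_T+1}$ | separating hyperplane theorem | a convex program |
| **Theorem 4** | $d\log T\,\mathbf E\sqrt{V_T+d}$ | Prékopa's theorem | linear optimization |

## 2 Related Work

Self-concordant barriers give data-dependent bounds for linear bandits [9; 11; 13; 19], but these carry an extra factor that can be polynomial in $d$. To our knowledge, previous proofs of the rate $\tilde O(d\sqrt{V_T})$ for general action sets rely on the truncation of [10]. Later work on contextual bandits keeps this device [5; 17].

Lemma 1 is a form of John's optimality condition [12], and the identity it yields is Lewis's change of density for $L_1$ [14]. Bubeck et al. [2] used the contact points of one fixed ellipsoid for forced exploration. Log-determinants of moment matrices appear as regularizers in [6; 22], and the lifting $a\mapsto(a,1)$ appears in [13; 22]. The construction closest to our potential is that of Di and Gu [4]. To handle corrupted feedback, they combine ellipsoidal radii and a log-determinant in a max–min problem, and they note its connection to $\ell_1$ Lewis weights. For multi-armed bandits, our potential reduces to that of the log-barrier, whose data-dependent guarantees are well known [7; 21].

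Our use of predictions follows [10; 19], and the tuning of the learning rate is standard [1]. The two reductions in Sections 4.2 and 4.3 are those of [10], with their ridge regression replaced by an algorithm of Hazan et al. [8].

## 3 Preliminaries

We write $|x|$ for the Euclidean norm of a vector $x$.

### 3.1 Adversarial linear bandits

The setting is that of [10]. The set $\mathcal A$ is compact and spans $\mathbb R^d$, and it may be discrete. Both $\ell_t$ and $m_t$ lie in

$$\mathcal L=\{\ell\in\mathbb R^d:|\langle\ell,a\rangle|\le1\text{ for all }a\in\mathcal A\},$$

so $|y_t|\le2$. The quantities $\ell_t$, $m_t$ and $\eta_t$ may depend on the past, but they are fixed before the player's random draw in round $t$. We write $\mathbf E_t$ for the expectation over this draw.

Append a coordinate $1$ to every action and a coordinate $0$ to every $\ell_t$ and $m_t$, and then project all vectors onto the span of the new actions. This changes no loss. In Sections 3.2 and 4.1 we may therefore assume that, for some $n\le d+1$ and some vector $\mathbf 1\in\mathbb R^n$,

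$$\mathcal A\text{ spans }\mathbb R^n,\qquad\langle\mathbf 1,a\rangle=1\quad\text{for all }a\in\mathcal A. \tag{4}$$

### 3.2 The potential

For $L\in\mathbb R^n$ and invertible $Q\in\mathbb R^{n\times n}$, define

$$f_L(Q,a)=\langle L,a\rangle-|Qa|+\log|\det Q|,\qquad F(L)=\max_Q\min_{a\in\mathcal A}f_L(Q,a). \tag{5}$$

Given a maximizer $Q$, we call $a\in\mathcal A$ a *contact point* if $f_L(Q,a)=F(L)$.

**Lemma 1.** *The maximum in (5) is attained. For any maximizer $Q$, there is a distribution $p$ on finitely many contact points such that*

$$\mathop{\mathbf E}_{a\sim p}\left[g(a)a^\top\right]=I,\qquad\text{where}\quad g(a)=\frac{Q^\top Qa}{|Qa|}. \tag{6}$$

*Proof.* Since $\mathcal A$ spans $\mathbb R^n$, the map $Q\mapsto\max_a|Qa|$ is a norm. Hence the continuous function $\min_af_L(Q,a)$ tends to $-\infty$ as $Q\to\infty$ or $\det Q\to0$, and it has a maximizer.

As $0\notin\mathcal A$, the gradient $\nabla_Qf_L(Q,a)=Q^{-\top}-Qaa^\top/|Qa|$ is continuous in $(Q,a)$. Suppose that $0$ is not a convex combination of the gradients at the contact points. These gradients form a compact set, so some matrix $H$ has positive inner product with all of them. A small step from $Q$ along $H$ increases $f_L(\cdot,a)$ for every $a$ in a neighborhood of the contact points. Outside that neighborhood, $f_L(Q,a)$ exceeds $F(L)$ by a fixed margin. The step therefore increases the minimum, a contradiction.

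So some $p$ satisfies $\mathbf E_p[Qaa^\top/|Qa|]=Q^{-\top}$. Multiplying by $Q^\top$ gives (6). □

We fix a measurable choice of $(Q,p)$ for each $L$, and we denote the mean of $p$ by $\mu$.

## 4 Algorithms and Regret Upper Bounds

Section 4.1 proves the main theorem. Sections 4.2 and 4.3 derive the second- and first-order bounds, and Section 4.4 treats computation.

### 4.1 Algorithm with predicted loss vectors

> **Algorithm 1.** Set $L_0=0$. For $t=1,2,\dots$:
>
> 1. Apply Lemma 1 to $L=\eta_t(L_{t-1}+m_t)$ to obtain $p$ and $g$.
> 2. Play $a_t\sim p$. Set $g_t=g(a_t)$ and compute $y_t$ from the feedback.
> 3. Set $\hat\ell_t=m_t+y_tg_t$ and $L_t=L_{t-1}+\hat\ell_t$.

By (6), the estimator is unbiased:

$$\mathbf E_t[\hat\ell_t]=m_t+\mathbf E_t[g_ta_t^\top](\ell_t-m_t)=\ell_t. \tag{7}$$

**Theorem 1.** *If $\frac14\ge\eta_1\ge\eta_2\ge\dots>0$, then for every $a^*\in\mathcal A$, Algorithm 1 satisfies*

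$$\mathbf E[R_T(a^*)]\le(d+1)\cdot\mathbf E\left[2\sum_{t=1}^T\eta_ty_t^2+\frac{\log T}{\eta_T}\right]+2. \tag{8}$$

*In particular, the choice $\eta_t=(16+V_{t-1})^{-1/2}$ gives*

$$\mathbf E[R_T(a^*)]\le(d+1)(5+\log T)\cdot\mathbf E\sqrt{V_T+16}. \tag{9}$$

The proof uses one lower bound and one upper bound on $F$. In both lemmas, $Q$, $p$, $g$ and $\mu$ are the objects associated with $L$.

**Lemma 2.** *For every contact point $b$ and every $|s|\le\frac12$,*

$$F(L+sg(b))\ge F(L)+s-2ns^2.$$

*Proof.* Put $\lambda=\log|\det Q|-F(L)$ and $\theta=L+\lambda\mathbf 1$. By (4) and (5), we have $|Qa|\le\langle\theta,a\rangle$ for all $a\in\mathcal A$, with equality at $b$. Define

$$u=\frac{Qb}{|Qb|},\qquad Q'=\sqrt{1-s^2}\,\left(Q+su\theta^\top\right).$$

For $a\in\mathcal A$, write $w=\langle\theta,a\rangle$ and $r=\langle u,Qa\rangle=\langle g(b),a\rangle$. Then $|r|\le|Qa|\le w$, and

$$|Q'a|^2\le(1-s^2)(w^2+2swr+s^2w^2)=(w+sr)^2-s^2(r+sw)^2. \tag{10}$$

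Hence $|Q'a|\le w+sr=\langle L+sg(b),a\rangle+\lambda$. Moreover, $\theta^\top Q^{-1}u=\langle\theta,b\rangle/|Qb|=1$, so

$$\det Q'=(1-s^2)^{n/2}(1+s)\det Q.$$

Using $Q'$ as a candidate in (5), we obtain

$$F(L+sg(b))\ge\log|\det Q'|-\lambda=F(L)+\log(1+s)+\frac n2\log(1-s^2).$$

For $|s|\le\frac12$ we have $\log(1+s)\ge s-s^2$ and $\log(1-s^2)\ge-2s^2$, which proves the lemma. □

Geometrically, $\mathcal A$ lies in the ellipsoidal cone $\{x:|Qx|\le\langle\theta,x\rangle\}$. The update is modeled on a Lorentz transformation, which preserves this cone.

**Lemma 3.** *For all $L'\in\mathbb R^n$, $a^*\in\mathcal A$ and $\varepsilon\in(0,1]$,*

$$F(L')\le F(L)-\langle L,\mu\rangle+\langle L',\varepsilon\mu+(1-\varepsilon)a^*\rangle+n\log\frac1\varepsilon. \tag{11}$$

*Proof.* Let $a\sim p$ and $z=Qa$. By (6), $\mathbf E[zz^\top/|z|]=I$, and taking traces gives $\mathbf E|Qa|=n$. For an invertible matrix $P$, let $W=(Q^{-\top}P^\top PQ^{-1})^{1/2}$. Then

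$$\mathbf E|Pa|=\mathbf E|Wz|\ge\mathbf E\frac{z^\top Wz}{|z|}=\operatorname{tr}W\ge n+\log\det W.$$

Since $\det W=|\det P|/|\det Q|$ and $p$ is supported on contact points, this gives

$$\log|\det P|-\mathbf E|Pa|\le\log|\det Q|-\mathbf E|Qa|=F(L)-\langle L,\mu\rangle.$$

Now let $Q'$ be a maximizer for $L'$, and take $P=\varepsilon Q'$. Average the inequality $F(L')\le f_{L'}(Q',\cdot)$, giving weight $\varepsilon$ to $p$ and weight $1-\varepsilon$ to $a^*$. Dropping the term $-(1-\varepsilon)|Q'a^*|$ leaves

$$F(L')\le\langle L',\varepsilon\mu+(1-\varepsilon)a^*\rangle+\log|\det P|-\mathbf E|Pa|+n\log\frac1\varepsilon.$$

The last two displays give (11). □

*Proof of Theorem 1.* With $\varepsilon=1$, Lemma 3 says that $\mu$ is a supergradient of $F$ at $L$. Thus $F$ is concave, and $\Phi_\eta(L)=(F(\eta L)-F(0))/\eta$ is non-increasing in $\eta>0$.

Let $\mu_t$ be the mean of the distribution used in round $t$. Lemma 2 with $s=\eta_ty_t$, followed by the supergradient inequality, gives

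$$F(\eta_tL_t)-\eta_ty_t+2n\eta_t^2y_t^2\ \ge\ F(\eta_t(L_{t-1}+m_t))\ \ge\ F(\eta_tL_{t-1})+\eta_t\langle m_t,\mu_t\rangle.$$

Divide by $\eta_t$ and use $\eta_t\le\eta_{t-1}$, with $\eta_0=\eta_1$, to get

$$\langle m_t,\mu_t\rangle+y_t-2n\eta_ty_t^2\le\Phi_{\eta_t}(L_t)-\Phi_{\eta_{t-1}}(L_{t-1}).$$

Sum over $t$, and apply Lemma 3 with $L=0$, $L'=\eta_TL_T$ and $\varepsilon=1/T$:

$$\sum_{t=1}^T\left(\langle m_t,\mu_t\rangle+y_t-2n\eta_ty_t^2\right)\le\Phi_{\eta_T}(L_T)\le\langle L_T,x^*\rangle+\frac{n\log T}{\eta_T}. \tag{12}$$

Here $x^*=(1-\frac1T)a^*+\frac1T\mu_0$, where $\mu_0$ is the mean associated with $L=0$. The point $x^*$ is deterministic.

We now take expectations. The maximizers in (5) stay bounded when $L$ does, so each $L_t$ is bounded by induction. On the left,

$$\mathbf E_t[\langle m_t,\mu_t\rangle+y_t]=\mathbf E_t\langle\ell_t,a_t\rangle.$$

On the right, (7) gives

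$$\mathbf E\langle L_T,x^*\rangle=\mathbf E\sum_t\langle\ell_t,x^*\rangle\le\mathbf E\sum_t\langle\ell_t,a^*\rangle+2.$$

This proves (8).

For the stated rates, $y_t^2\le4$ implies $\eta_t\sqrt{V_t}\le1$, and so $\eta_ty_t^2\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$. Substituting $\sum_t\eta_ty_t^2\le2\sqrt{V_T}$ and $1/\eta_T\le\sqrt{V_T+16}$ into (8) gives (9). □

**Remark 1.** Theorem 1 contains both guarantees of [10]. Given parameters admissible for (2), run Algorithm 1 with the rates $2\eta_t$. Then (8) implies (2), because $d+1\le2d$ and $\gamma_t^2\ge2$. Likewise (9) implies (3), because $(d+1)(5+\log T)\le17d\log T$ for $T\ge2$.

### 4.2 Second-order regret bound

The player can generate the predictions from the feedback. Working in the original space $\mathbb R^d$, let $m_t$ be the mean of the distribution on $\mathcal L$ whose density is proportional to

$$\exp\Big(-\frac18\sum_{j<t}\langle\ell_j-m,a_j\rangle^2\Big). \tag{13}$$

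**Lemma 4** (Hazan et al. [8])**.** *With these predictions, on every play of the game and for all $m^*\in\mathcal L$,*

$$V_T\le\sum_{t=1}^T\langle\ell_t-m^*,a_t\rangle^2+8d\log(T+1)+8.$$

Appendix A recalls the short proof. Put $C=(d+1)(5+\log T)$ and $D=8d\log(T+1)+24$. Substituting Lemma 4 into (9) gives the second-order bound.

**Theorem 2.** *Let $\|\cdot\|$ be a norm that is at most $1$ on $\mathcal A$, and let $\|\cdot\|_*$ be its dual. Run Algorithm 1 with the rates of (9) and the predictions (13). Then for all $a^*\in\mathcal A$ and $m^*\in\mathcal L$,*

$$\mathbf E[R_T(a^*)]\le C\,\mathbf E\sqrt{\sum_{t=1}^T\langle\ell_t-m^*,a_t\rangle^2+D}\le C\,\mathbf E\sqrt{\sum_{t=1}^T\|\ell_t-m^*\|_*^2+D}.$$

Since Lemma 4 holds on every play, $m^*$ may be chosen in hindsight, for example as the average loss vector.

### 4.3 First-order regret bound

**Theorem 3.** *Suppose that all losses are non-negative, and let $L^*=\mathbf E\sum_t\langle\ell_t,a^*\rangle$. The algorithm of Theorem 2 also satisfies*

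$$\mathbf E[R_T(a^*)]\le C\sqrt{L^*+D}+C^2.$$

*Proof.* Write $R=\mathbf E[R_T(a^*)]$ and take $m^*=0$ in Theorem 2. Since $\langle\ell_t,a_t\rangle^2\le\langle\ell_t,a_t\rangle$, Jensen's inequality gives $R\le C\sqrt{L^*+R+D}$. Solving for $R$ proves the claim. □

### 4.4 Computationally efficient implementation

Replacing $Q$ by $(Q^\top Q)^{1/2}$ changes neither $f_L$ nor $g$. Hence (5) is the convex program

$$\max_{Q\succ0,\ \lambda}\ \log\det Q-\lambda\qquad\text{subject to}\quad|Qa|\le\lambda+\langle L,a\rangle\quad(a\in\mathcal A).$$

It is tractable when the actions are listed explicitly, and $p$ is then its vector of Lagrange multipliers. We do not know how to solve it with only a linear optimization oracle. However, the proof of Theorem 1 used only (7) and Lemmas 2 and 3, and these have counterparts for multiplicative weights.

Let $\mathcal A'$ be the convex hull of $\mathcal A$, equipped with Lebesgue measure on its affine hull. We exclude the trivial case of a single action. In step 1 of Algorithm 1, use the density $p(x)\propto e^{-\langle L,x\rangle}$ on $\mathcal A'$. Let $z=z(x)$ be affine coordinates in which $p$ has mean $0$ and covariance $I$, and put

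$$B=\mathbf E_p\frac{zz^\top}{|z|},\qquad v=\mathbf E_p\frac z{|z|}.$$

In step 2, draw $x_t\sim p$ and play a random $a_t\in\mathcal A$ with conditional mean $x_t$. By (4), every affine function on $\mathcal A'$ is linear, so we can define $g_t$ by

$$\langle g_t,x\rangle=1+\left\langle B^{-1}\Big(\frac{z(x_t)}{|z(x_t)|}-v\Big),\,z(x)\right\rangle\qquad(x\in\mathcal A'). \tag{14}$$

Step 3 is unchanged. We call this variant Algorithm 2.

**Theorem 4.** *If $\frac1{32\sqrt d}\ge\eta_1\ge\eta_2\ge\dots>0$, then for every $a^*\in\mathcal A$, Algorithm 2 satisfies*

$$\mathbf E[R_T(a^*)]\le d\cdot\mathbf E\left[81\sum_{t=1}^T\eta_ty_t^2+\frac{\log T}{\eta_T}\right]+2.$$

*For $\eta_t=(1024d+81V_{t-1})^{-1/2}$, this is at most $d(19+9\log T)\,\mathbf E\sqrt{V_T+13d}$.*

The proof is in Appendix B. These bounds also imply (2) and (3). Theorems 2 and 3 carry over with $C=d(19+9\log T)$ and $D=8d\log(T+1)+21d$.

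Algorithm 2 is efficient in the same sense as the algorithm of [10]. Given a linear optimization oracle, one can sample from $p$ and from (13), and decompose $x_t$ into actions, in polynomial time [15; 20]. The mean and covariance of $p$, as well as $B$, $v$ and $m_t$, are expectations under these distributions and can be estimated from samples. As in [10], the regret bounds are stated for the exact values.

Finally, the argument also covers the original algorithm.

**Theorem 5** (Ito et al. [10])**.** *The truncated algorithm of [10] satisfies (2) and (3).*

Appendix C recalls this algorithm and gives the proof.

## 5 Conclusion

The regret bounds of [10] follow from John's optimality condition and the identity (10). In our treatment, log-concavity enters only to make the algorithm efficient under a linear optimization oracle, and truncation is unnecessary even there. It would be interesting to find an oracle-efficient algorithm whose analysis is as elementary as that of Algorithm 1.

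## References

[1] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1):48–75, 2002.

[2] S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

[3] V. Dani, S. M. Kakade, and T. P. Hayes. The price of bandit information for online optimization. In *NeurIPS*, 2008.

[4] Q. Di and Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.

[5] T. van Erven, J. Mayo, J. Olkhovskaya, and C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. In *NeurIPS*, 2025. arXiv:2508.11931.

[6] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

[7] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NeurIPS*, 2016.

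[8] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[9] E. Hazan and S. Kale. Better algorithms for benign bandits. *Journal of Machine Learning Research*, 12:1287–1311, 2011.

[10] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. In *NeurIPS*, 2020.

[11] S. Ito and K. Takemura. Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds. In *COLT*, 2023.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204, 1948.

[13] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

[14] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

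[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[16] D. Murawski. Comparing moments of real log-concave random variables. arXiv:2211.05210, 2022.

[17] J. Olkhovskaya, J. Mayo, T. van Erven, G. Neu, and C.-Y. Wei. First- and second-order bounds for adversarial linear contextual bandits. In *NeurIPS*, 2023.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[19] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1998.

[21] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[22] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, 2022.

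## A Proof of Lemma 4

The function $h_t(m)=\exp(-\langle\ell_t-m,a_t\rangle^2/8)$ is concave on $\mathcal L$, because $e^{-r^2/8}$ is concave on $[-2,2]$. Let $Z_t$ be the average of $\prod_{j\le t}h_j$ over $\mathcal L$. Jensen's inequality gives $h_t(m_t)\ge Z_t/Z_{t-1}$, and hence $e^{-V_T/8}\ge Z_T$.

Let $\varepsilon=1/(T+1)$. The set $(1-\varepsilon)m^*+\varepsilon\mathcal L$ occupies a fraction $\varepsilon^d$ of $\mathcal L$. On this set, concavity and positivity give $h_t\ge(1-\varepsilon)h_t(m^*)$. Since $(1-\varepsilon)^T\ge1/e$, we get $Z_T\ge\varepsilon^de^{-1}\prod_th_t(m^*)$. Taking logarithms proves the lemma. □

## B Proof of Theorem 4

Here $F(L)=-\log\int_{\mathcal A'}e^{-\langle L,x\rangle}\,\mathrm dx$, and $\mu$ is the mean of $p(x)=e^{F(L)-\langle L,x\rangle}$. We use Prékopa's theorem [18]: if $\varphi(x,r)\ge0$ is jointly log-concave, then $\int\varphi(x,r)\,\mathrm dx$ is log-concave in $r$. The next lemma is of a standard type (see [16] for sharp moment comparisons), and we prove it for completeness.

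**Lemma 5.** *Let $Y$ be an affine function of $x\sim p$ with mean $0$ and variance $\sigma^2$. Then $\sigma^2\le e(\mathbf E|Y|)^2$. If $\sigma\le1/e$, then also $\log\mathbf Ee^{-Y}\le e\sigma^2$.*

*Proof.* Assume $\sigma>0$, and put $\rho=\frac12\mathbf E|Y|\le\sigma/2$. By Prékopa's theorem, $G(r)=\mathbf E(Y-r)_+$ is log-concave. Since $G(0)=\rho$ and $G(-e\rho)\ge e\rho$, we have $G(r)\le\rho e^{-r/(e\rho)}$ for $r\ge0$. Hence for $j\ge2$,

$$\mathbf EY_+^j=j(j-1)\int_0^\infty r^{j-2}G(r)\,\mathrm dr\le j!\,\rho(e\rho)^{j-1}.$$

The same bound holds for $-Y$. The case $j=2$ gives $\sigma^2\le4e\rho^2$, which is the first claim. If $\sigma\le1/e$, then $e\rho\le\frac12$, and

$$\mathbf Ee^{-Y}-1\le2\rho\sum_{j\ge2}(e\rho)^{j-1}\le4e\rho^2\le e\sigma^2.\qquad\square$$

Since $F(L+h)=F(L)-\log\mathbf E_pe^{-\langle h,x\rangle}$, the second claim gives

$$F(L+h)\ge F(L)+\langle h,\mu\rangle-e\operatorname{Var}_p\langle h,x\rangle\qquad\text{if }\operatorname{Var}_p\langle h,x\rangle\le e^{-2}. \tag{15}$$

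We now check the three ingredients.

*Counterpart of Lemma 2.* For a unit vector $u$, Lemma 5 and the Cauchy–Schwarz inequality give

$$1/e\le(\mathbf E|\langle u,z\rangle|)^2\le u^\top Bu\cdot\mathbf E|z|\le\sqrt d\;u^\top Bu.$$

So $B$ is invertible, and $B^{-1}$ has operator norm at most $e\sqrt d$. Since $|v|\le1$, (14) gives $\langle g_t,\mu\rangle=1$ and $\operatorname{Var}_p\langle g_t,x\rangle\le4e^2d$. By (15) and $4e^3<81$,

$$F(L+sg_t)\ge F(L)+s-81ds^2\qquad\text{for }|s|\le\frac1{16\sqrt d}.$$

*Counterpart of (7).* For any $\ell$, write $\langle\ell,x\rangle=\alpha+\langle\beta,z(x)\rangle$. The vector $\xi=z/|z|-v$ satisfies $\mathbf E\xi=0$ and $\mathbf E[\xi z^\top]=B$. Thus for every $x\in\mathcal A'$,

$$\mathbf E_t[\langle\ell,a_t\rangle\langle g_t,x\rangle]=\mathbf E_t[\langle\ell,x_t\rangle\langle g_t,x\rangle]=\alpha+\langle\beta,z(x)\rangle=\langle\ell,x\rangle.$$

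That is, $\mathbf E_t[g_ta_t^\top]=I$.

*Counterpart of Lemma 3.* Restrict the integral defining $F(L')$ to $\varepsilon\mathcal A'+(1-\varepsilon)a^*$. Since $\dim\mathcal A'\le d$,

$$e^{-F(L')}\ge\varepsilon^de^{-F(L)}\,\mathbf E_p\exp\big(\langle L,x\rangle-\langle L',\varepsilon x+(1-\varepsilon)a^*\rangle\big).$$

Jensen's inequality gives (11) with $d$ in place of $n$.

The estimates again stay bounded when $L$ does, so the proof of Theorem 1 yields the first bound of Theorem 4. For the stated rates, $9\eta_t\sqrt{V_t}\le1$, so $81\sum_t\eta_ty_t^2\le18\sqrt{V_T}$. Together with $1/\eta_T\le9\sqrt{V_T+13d}$, this gives the second bound. □

## C Proof of Theorem 5

The algorithm of [10] works in $\mathbb R^d$ with the density $p$ of Appendix B. Write $S(p)=\mathbf E_p[xx^\top]$. The algorithm draws $x_t$ from the distribution $\tilde p$ obtained by conditioning $p$ on $x^\top S(p)^{-1}x\le d\gamma_t^2$. It plays $a_t$ with conditional mean $x_t$ and uses $g_t=S(\tilde p)^{-1}x_t$ in step 3, so (7) holds. Neither (15) nor the counterpart of Lemma 3 used the lifting (4), so both remain available.

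Choose coordinates in which $S(p)=I$. By [15, Lemma 5.7], a log-concave real random variable $Y$ with $\mathbf EY^2\le1$ satisfies $\Pr[|Y|>r]\le e^{1-r}$, and hence $\mathbf EY^4\le24e$. By Prékopa's theorem, this applies to $Y=\langle u,x\rangle$ for every unit vector $u$. A union bound over the coordinates shows that the discarded event has probability

$$\delta_t\le de^{1-\gamma_t}\le e(10t)^{-4}.$$

By the Cauchy–Schwarz inequality, $u^\top S(\tilde p)u\ge1-\sqrt{24e\delta_t}\ge0.86$. Therefore

$$\operatorname{Var}_p\langle g_t,x\rangle\le|g_t|^2\le d\gamma_t^2/0.86^2.$$

For $s=\eta_ty_t$ we have $|sg_t|<0.09$, so (15) gives

$$F(L+sg_t)\ge F(L)+s\langle g_t,\mu\rangle-4d\gamma_t^2s^2.$$

Consequently (12) holds with summands $\langle\hat\ell_t,\mu_t\rangle-4d\eta_t\gamma_t^2y_t^2$ on the left and with $d$ in place of $n$ on the right. The value $\mathbf E_t\langle\hat\ell_t,\mu_t\rangle=\langle\ell_t,\mu_t\rangle$ differs from $\mathbf E_t\langle\ell_t,a_t\rangle$ by at most $2\delta_t$, and $\sum_t2\delta_t<1$. This proves (2).

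For (3), the parameters of [10] are $\gamma_t=4\log(10dt)$ and $\eta_t=(800d\gamma_t^2+16\sum_{j<t}\gamma_j^2y_j^2)^{-1/2}$. Telescoping as in Theorem 1 gives $4\sum_t\eta_t\gamma_t^2y_t^2\le2\gamma_T\sqrt{V_T}$, and we also have $1/\eta_T\le4\gamma_T\sqrt{V_T+50d}$. The right-hand side of (2) is therefore at most

$$d\gamma_T\left(\tfrac52+4\log T\right)\mathbf E\sqrt{V_T+50d}.$$

For $T\ge2$ we have $\frac52\le4\log T$, which gives (3). □
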